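\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\numberwithin{equation}{section}

\begin{document}

\title{Weibull Distributions with Random Shape Can Be Exactly Benford}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weibull distributions are often close to Benford's law, but no finite mixture of them satisfies it exactly. We show that if the scale is fixed and the shape is drawn from a suitable distribution on small positive values, then the deviation cancels completely. We also find how much the shape must vary. In base $B$, as $\gamma_0\to0$, the infimal length of an interval of shapes ending at $\gamma_0$ that permits this is asymptotic to $2\gamma_0^2/\log_B(1/\gamma_0)$. Half that length suffices for any fixed number of leading digits. The proofs use contour integration and the maximum principle.
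\end{abstract}

\maketitle

\section{Introduction to Exact Benford Behavior}

Fix a base $B>1$. A positive random variable $X$ is \emph{Benford} if $\log_BX$ is uniformly distributed modulo $1$. For an integer base this prescribes the joint law of all the significant digits; in particular, the first digit is $d$ with probability $\log_B(1+1/d)$. The law serves as a benchmark in tests of data integrity, so one wants to know which statistical models obey it. See \cite{BH} for a survey.

The Weibull distribution with scale $\alpha>0$ and shape $\gamma>0$ is the law of $Z_{\alpha,\gamma}=\alpha E^{1/\gamma}$, where $E$ is a standard exponential variable. Cuff, Lewis and Miller \cite{CLM} expanded its deviation from Benford's law in a Fourier series. The coefficients are small when $\gamma$ is modest, but they never vanish. Their arguments, however, turn as $\gamma$ varies. This suggests a question about a population whose members share a scale but age differently.
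\begin{quote}
\emph{Can variation in the shape alone cancel the whole deviation? If so, how much variation is needed?}
\end{quote}

We prove that it can, and we answer the second question asymptotically for small shapes. One might expect that it is enough for the first Fourier coefficient to make one turn around the origin. In fact two turns are needed.

We review earlier work in \S\ref{sec:earlier} and set up notation in \S\ref{sec:prelim}. The results are stated in \S\ref{sec:results} and proved in \S\ref{sec:proofs}, using four estimates established in Appendix \ref{sec:app}.

\section{Mixtures and Benford's Law}\label{sec:earlier}

Hill \cite{Hi} showed that samples pooled from randomly chosen distributions obey Benford's law when the choice is unbiased in scale or base. He asked which common distributions, or mixtures of them, satisfy the law. Leemis, Schmeiser and Evans \cite{LSE} took up this question for survival distributions and measured how closely the Weibull conforms. D\"umbgen and Leuenberger \cite{DL} proved explicit bounds for its deviation, and \cite{CLM} gave the exact series. Exactly Benford distributions have been designed in several ways; see for example \cite{LSE,Oz}. Closest in spirit to our question is the work of Balanzario \cite{Ba}, who builds families around a given random variable so that a mixture of the family is exactly or nearly Benford. In our problem the family is prescribed, and to our knowledge it has not been considered before.

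Two simple observations explain why we randomize the shape. If the shape is fixed and the scale is random, then by \eqref{eq:coef} below the mixture is Benford only if the scale was already Benford, since $\Gamma$ has no zeros. Also, a random shape does not help in every family. For lognormal laws with median $1$, all the relevant Fourier coefficients are positive, so no mixture of them is Benford.

Our question is an infinite moment problem with a positivity constraint. Solving moment problems with a biorthogonal family is a standard method of control theory, going back to Fattorini and Russell \cite{FR}. Positivity constraints are known to create minimal times in that subject (see \cite{BWZ}). Our functions are not exponentials, and we deal with this by a version of Kuranishi's change of variables from microlocal analysis (see \cite{Sj}).

\section{Mathematical Preliminaries}\label{sec:prelim}

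\begin{enumerate}
\item We record the shape through $t=2\pi/(\gamma\log B)$. The Fourier coefficients found in \cite{CLM} are
\begin{equation}\label{eq:coef}
\E\, e^{2\pi i m\log_BZ_{\alpha,\gamma}}=\alpha^{2\pi im/\log B}\,\Gamma(1+imt),\qquad m\in\Z.
\end{equation}
Recall that $|\Gamma(1+ix)|^2=\pi x/\sinh\pi x$ for real $x$.

\item Let $\gamma$ be random and independent of $E$, with $\alpha$ fixed. We call its distribution a \emph{Benford shape law} if $\alpha E^{1/\gamma}$ is Benford. By \eqref{eq:coef} this means that $\E\,\Gamma(1+imt)=0$ for all $m\ge1$. The condition does not involve $\alpha$.

\item Let $\tau=2\pi/(\gamma_0\log B)$ correspond to the largest permitted shape $\gamma_0$, and assume $\tau$ is large. Put
\[
\Lambda=\log\tau,\qquad t=\tau+\frac u\Lambda,\qquad e_m(u)=\frac{\Gamma(1+imt)}{\Gamma(1+im\tau)}.
\]
Let $\M(\tau,b)$ be the set of probability measures $\mu$ on $[0,b]$ with $\int e_m\,d\mu=0$ for all $m\geq1$. These are Benford shape laws written in the variable $u$. The range $0\le u\le b$ corresponds to an interval of shapes $[\gamma_0-\Delta,\gamma_0]$ with
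\begin{equation}\label{eq:width}
\Delta\sim\frac b{2\pi}\cdot\frac{\gamma_0^2}{\log_B(1/\gamma_0)}\qquad(\gamma_0\to0).
\end{equation}

\item The symbol $o(1)$ refers to $\tau\to\infty$. Constants $c,C>0$ and implied constants may depend on parameters that have been fixed, but never on $\tau$, on the indices $m,n$, or on the running variables.
\end{enumerate}

We need a conformal change of variable. On $\Omega=\{|\zeta|>\Lambda^{-2},\ |\arg\zeta|<4\pi/5\}$ write $\zeta=x+iy=re^{i\phi}$ and $\ell=\log(\tau r)$. Using the principal logarithm, set
\[
\lambda=\lambda(\zeta)=\frac{\zeta\,(\log(\tau\zeta)+i\pi)}{\Lambda}.
\]
Then $\ell\ge(1-o(1))\Lambda$, and
\begin{equation}\label{eq:re}
\Lambda\,\Re\lambda=x\ell-y(\phi+\pi),\qquad \arg\lambda=\phi+\arctan\frac{\phi+\pi}{\ell}.
\end{equation}
If $\zeta,\zeta'\in\Omega$ and $|\zeta'|\le|\zeta|$, then $|\zeta'|\,|\log\zeta-\log\zeta'|\le C|\zeta-\zeta'|$, so
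\begin{equation}\label{eq:bilip}
\lambda(\zeta)-\lambda(\zeta')=(\zeta-\zeta')\,\frac{\ell+O(1)}\Lambda .
\end{equation}
Thus $\lambda$ is injective. Its image contains $\{\Re\lambda\ge0,\ |\lambda|\ge1/\Lambda\}$, because this connected set contains $\lambda(1)$ and misses $\lambda(\partial\Omega)$. We use $\zeta$ and $\lambda$ interchangeably as coordinates.

Next let $q(u)=\Lambda^{-1}\int_0^u\log(1+v/(\Lambda\tau))\,dv$. This is real for real $u$, and $q,q',q''$ are $O(1/\tau)$ on any fixed disc. Stirling's formula and the reflection formula give
\[
(\Gamma'/\Gamma)(1-z)=\log z+i\pi+O(1/|z|)\qquad(|z|\ge1,\ \Im z\le-|z|^{1/2}).
\]
Taking $z=\zeta t$ and integrating in $u$, we find for $|\zeta|\ge1$, $y\le-r/\Lambda^2$ and $u$ in a fixed disc that
\begin{equation}\label{eq:stirling}
\frac{\Gamma(1-\zeta t)}{\Gamma(1-\zeta\tau)}=\exp\big(-\lambda(\zeta)u-\zeta q(u)+O(1/\tau)\big).
\end{equation}
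Put $\ell_m=\log(\tau|m|)$. The case $\zeta=-i|m|$ and its complex conjugate give, for all $m\ne0$,
\begin{equation}\label{eq:em}
e_m(u)=\exp\big(-\lambda_mu+imq(u)+O(1/\tau)\big),\qquad \lambda_m=\frac{\pi|m|/2-im\ell_m}{\Lambda}.
\end{equation}
In particular, for each fixed $m$ we have $e_m(u)\to e^{imu}$ uniformly on $[0,b]$.

\section{Main Results}\label{sec:results}

\begin{thm}\label{thm:main}
Fix $B>1$ and $\alpha>0$. For every sufficiently small $\gamma_0$, some interval $[\gamma_0-\Delta,\gamma_0]\subset(0,\infty)$ carries a Benford shape law with a bounded density. Let $\Delta_B(\gamma_0)$ be the infimum of those $\Delta$ for which this interval carries any Benford shape law. Then
\[
\Delta_B(\gamma_0)\sim\frac{2\gamma_0^2}{\log_B(1/\gamma_0)}\qquad\text{as }\gamma_0\to0 .
\]
\end{thm}

By \eqref{eq:width}, this follows from the next theorem, which also identifies the possible limits of the mixing distributions.

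\begin{thm}\label{thm:profile}
Fix $b>0$.
\begin{enumerate}
\item Suppose $\mu_\tau\in\M(\tau,b)$ converges weakly to $\nu$ along a sequence $\tau\to\infty$. Then $\nu$ is uniform modulo $2\pi$ and $\nu([0,2\pi))=0$. In particular, if $b<4\pi$ then $\M(\tau,b)$ is empty for all large $\tau$.
\item Suppose $b>4\pi$, and let $\nu$ be a probability measure on $[2\pi,b]$ that is uniform modulo $2\pi$. Then for all large $\tau$ there are $\mu_\tau\in\M(\tau,b)$, each with a bounded density, that converge weakly to $\nu$.
\end{enumerate}
\end{thm}

So the first turn, $0\le u<2\pi$, carries no mass in the limit, yet it cannot be removed. Our last theorem shows that infinitely many components and some small shapes are unavoidable. It also shows that no fixed number of digits requires the extra turn.

\begin{thm}\label{thm:comp}\
\begin{enumerate}
\item No finite mixture of Weibull distributions, with any scales and shapes, is Benford.
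\item No Benford shape law is carried by $\{\gamma\ge\pi/(2\log B)\}$. In base $10$, shapes below $0.69$ must therefore occur.
\item Fix $\alpha>0$ and integers $B\ge2$, $k\ge1$. For all large $\tau$ there is a finite mixture of Weibull distributions with scale $\alpha$ and $0\le u\le2\pi$ whose first $k$ digits have exactly the Benford joint distribution.
\end{enumerate}
\end{thm}

Here is a heuristic for the extra turn; the proofs do not rely on it. If $e_m(u)$ were exactly $e^{-\lambda_mu}$, the Laplace transform of $\mu$ would be divisible by the Blaschke product of the right half-plane with zeros $\lambda_m$. Now
\[
\sum_{m\ne0}\Re\frac1{\lambda_m}\sim\pi\Lambda\sum_{m\ge1}\frac1{m\log^2(\tau m)}\longrightarrow\pi ,
\]
so this product tends to $e^{-2\pi\lambda}$, the transform of a delay by $2\pi$. The sum is spread over harmonics $m$ of the size of arbitrary powers of $\tau$. For $m$ much larger than $\tau$ the term $imq(u)$ in \eqref{eq:em} is not small, and the proofs must allow for it.

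\section{Proofs of Main Results}\label{sec:proofs}

\subsection{The first turn is empty}
Let $\mu\in\M(\tau,b)$, and define
\[
\Phi(\zeta)=\int\frac{\Gamma(1-\zeta t)}{\Gamma(1-\zeta\tau)}\,d\mu(u),\qquad L(\sigma)=\int e^{-\sigma u}\,d\mu(u).
\]
The function $\Phi$ is holomorphic in the lower half-plane and vanishes at $-i,-2i,\dots$. Positivity of $\mu$ gives the following lower bound, proved in Appendix \ref{sec:app}.

\begin{lem}\label{lem:ridge}
Fix $X>0$. If $\Lambda^5\le\sigma\le\tau^{X+1}$, there is a point $\zeta^*\in\Omega$ in the lower half-plane with $\lambda(\zeta^*)=\sigma(1+O(\tau^{-1/2}))$ and $|\Phi(\zeta^*)|\ge\frac12L(\sigma)e^{-C\sigma/\tau}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:profile}(1)]
Since $e_m\to e^{imu}$, the limit $\nu$ is uniform modulo $2\pi$. Such a measure cannot be carried by an interval shorter than $2\pi$. By weak compactness, it therefore remains only to prove $\nu([0,2\pi))=0$.

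We may assume that each $\mu=\mu_\tau$ is carried by $[u_0,b]$ for a fixed $u_0>0$. Indeed, replacing $\tau$ by $\tau-\varepsilon/\Lambda$ arranges this and translates $\nu$ by $\varepsilon$, and we can let $\varepsilon\to0$ at the end.

Fix $0<\theta<2\pi$ and $X=8\pi/u_0$. Let $r_0,r_1\in\Z+\frac12$ be nearest to $\Lambda^5$ and $\tau^X$ respectively, and set
\[
Q=\{\zeta\in\Omega:\ r_0\le r\le r_1,\ \Re\lambda\ge0,\ \Im\lambda\le\Lambda^{-2}\Re\lambda\}.
\]
On $Q$ we have $\ell\asymp\Lambda$ and $|\lambda|\asymp r$. By \eqref{eq:re} we also have $y\le-cr/\Lambda$, so \eqref{eq:stirling} applies. The function
\[
G(\zeta)=\frac{\Phi(\zeta)\exp\big(F(\lambda)+i\lambda/\Lambda^2\big)}{1-e^{-2\pi\zeta}},\qquad\text{where } F(\lambda)=\frac{\theta\Lambda\lambda}{\log(\tau\lambda)},
\]
is holomorphic near $Q$, since the zeros of $\Phi$ cancel those of the denominator. We claim that
\begin{equation}\label{eq:claim}
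\max_Q\log|G|\le C\Lambda^5 .
\end{equation}

By \eqref{eq:stirling}, $|\Phi|\le L(\Re\lambda)e^{Cr/\tau}\le e^{-u_0\Re\lambda+Cr/\tau}$. Also, with $\ell'=\log(\tau|\lambda|)=\ell+O(1)$,
\[
\Re F\le\theta\Lambda\Big(\frac{\Re\lambda}{\ell'}+\frac{\pi|\lambda|}{2\ell'^2}\Big).
\]
Since $\Lambda|\lambda|\sim r\ell$, it follows that
\begin{equation}\label{eq:G}
\log|G|\le\Big((\theta+o(1))\frac\Lambda\ell-u_0\Big)\Re\lambda+\Big(\frac{\pi\theta}2+o(1)\Big)\frac r\ell-\log|1-e^{-2\pi\zeta}| .
\end{equation}
The boundary $\partial Q$ stays at distance at least $1/2$ from $i\Z$, so there the last term is at most $C+\min(0,2\pi x)$. Consider a point of $\partial Q$ at which $|G|$ attains its maximum over $Q$. There are three cases.

\emph{Case 1: $r\le2r_0$.} Then \eqref{eq:G} gives \eqref{eq:claim} directly.

\emph{Case 2: $\Re\lambda=0$ or $r\ge r_1/2$.} Since $\theta<2\pi$, we can fix $\varepsilon_0>0$ such that
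\[
2\pi|\sin\phi|(\phi+\pi)>\pi\theta/2+\varepsilon_0\qquad\text{when }|\phi+\pi/2|\le\varepsilon_0 .
\]
For these $\phi$, substituting the value of $x$ from \eqref{eq:re} into \eqref{eq:G} gives
\[
\log|G|\le C+(4\pi\Lambda/\ell-u_0)\Re\lambda\le C,
\]
because $4\pi\Lambda/\ell\le u_0/2$ when $r\ge r_1/2$. For the other $\phi$ we have $\Re\lambda\ge cr$, hence $r\ge r_1/2$, and \eqref{eq:G} gives $\log|G|\le C-\frac12u_0\Re\lambda+O(r/\ell)\le C$.

\emph{Case 3: $\lambda=\sigma(1+i\Lambda^{-2})$ with $\sigma>0$, and $2r_0<r<r_1/2$.} Put $N(\sigma)=\log L(\sigma)+F(\sigma)$. As $F$ is real on the positive axis and $F''=O(1/(\Lambda|\lambda|))$, we have
\[
\log|G(\zeta)|\le N(\sigma)-\sigma\Lambda^{-4}+O(\sigma\Lambda^{-5}).
\]
The point $\zeta^*$ of Lemma \ref{lem:ridge} lies in $Q$ by \eqref{eq:bilip}, and it satisfies
\begin{equation}\label{eq:Glow}
\log|G(\zeta^*)|\ge N(\sigma)-O(\sigma\Lambda^{-5}).
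\end{equation}
This contradicts maximality, so Case 3 does not occur. This proves \eqref{eq:claim}.

Now take $\sigma=\Lambda^6$. Again $\zeta^*\in Q$ and \eqref{eq:Glow} holds, and $F(\sigma)=(\theta-o(1))\sigma$. Thus \eqref{eq:claim} gives $L(\sigma)\le e^{-(\theta-o(1))\sigma}$. For $\theta'<\theta$ we conclude that $\mu([0,\theta'])\le e^{\theta'\sigma}L(\sigma)\to0$. Since $\theta<2\pi$ was arbitrary, $\nu([0,2\pi))=0$.
\end{proof}

\subsection{Two turns suffice}\label{sec:construct}
Let $b>4\pi$. Fix $a>2\pi$ and $\delta>0$ with
\[
a-8\delta>2\pi,\qquad b_1:=2a+\delta<b,
\]
and write $a_j=a+j\delta$. Call $\rho$ \emph{admissible} if it is a smooth probability density, uniform modulo $2\pi$, compactly supported in $(a_1,b)$, and positive on $[a_3,b_1]$. Such densities exist: divide a suitable bump function by $2\pi$ times its periodization.

We measure the error in the $m$th equation against the weight $w_m=|W(-i|m|)|$, where
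\[
W(\zeta)=\exp\Big(-\frac{i\pi a\zeta}{\log(\tau\zeta)}\Big),\qquad\text{so that}\qquad w_m=\exp\Big(-(\pi a+o(1))\frac{|m|}{\ell_m}\Big)
\]
uniformly in $m$. Given an admissible $\rho$, our first approximation on $(0,b]$ is $h_0=gP$, where
\[
g(u)=\exp\big(-\tau^{a_1/u-1}\big),\qquad P(u)=\sqrt{\Lambda/\pi}\int\rho(v)e^{-\Lambda(u-v)^2}dv .
\]
This function is positive and tends uniformly to $\rho$.

We next define correction terms. The interval $I=[a_7,2a-\delta]$ is longer than $2\pi$. We may therefore fix a smooth $\chi$, compactly supported in its interior, with $\sum_k\chi(\theta+2\pi k)=1$. Its transform
\[
\widehat\chi(z)=\frac1{2\pi}\int\chi(\theta)e^{-\theta z}d\theta
\]
equals $1$ at $0$ and vanishes at the other points of $i\Z$. For $\sigma\ge1/\Lambda$ let $\mathcal C_\sigma$ be the line $\Re\lambda=\sigma$, oriented upward. For $n\ge1$ and $0\le u\le b_1$ put
\begin{equation}\label{eq:hn}
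H_n(\zeta)=W(\zeta)\widehat\chi(\zeta+in),\qquad h_n(u)=\frac1{2\pi i}\int_{\mathcal C_\sigma}H_n(\zeta)e^{\lambda u+\zeta q(u)}\,d\lambda ,
\end{equation}
and let $h_n=0$ on $(b_1,b]$. The following lemmas are proved in Appendix \ref{sec:app}.

\begin{lem}\label{lem:back}
We have $\sum_{m\ge1}w_m^{-1}\big|\int_0^be_mh_0\,du\big|=o(1)$.
\end{lem}

\begin{lem}\label{lem:dom}
The integral in \eqref{eq:hn} converges absolutely and is independent of $\sigma$. Moreover, $|h_n|\le Ch_0$ on $(0,b]$ for all $n\ge1$.
\end{lem}

\begin{lem}\label{lem:bi}
Let $M_{m,n}=\int_0^be_mh_n\,du$. Then
\[
\sup_{n\ge1}\ \sum_{m\ne0}w_m^{-1}\big|M_{m,n}-W(-in)\mathbf 1_{m=n}\big|=o(1).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:profile}(2)]
First suppose $\nu$ has an admissible density $\rho$. For an absolutely summable complex sequence $d=(d_n)_{n\geq1}$ let $h=h_0+2\Re\sum_nd_nh_n$. Since $e_{-m}=\overline{e_m}$ on the real line,
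\[
\int e_mh=\int e_mh_0+\sum_{n\ge1}\big(d_nM_{m,n}+\overline{d_n}\;\overline{M_{-m,n}}\big).
\]
Divide by $W(-im)$. The equations $\int e_mh=0$ for $m\ge1$ then take the form $d+Td=f$. Here $\|f\|_1=o(1)$ by Lemma \ref{lem:back}, and by Lemma \ref{lem:bi} the real-linear operator $T$ has norm $o(1)$ on summable sequences. The Neumann series gives a solution with $\|d\|_1=o(1)$. By Lemma \ref{lem:dom}, $h=(1+o(1))h_0$ uniformly on $(0,b]$. Hence $h/\!\int h$ is a bounded probability density. It defines an element of $\M(\tau,b)$, and it tends to $\rho$.

It remains to approximate a general $\nu$ weakly by admissible densities, allowing $a$ and $\delta$ to vary. Let $\varepsilon>0$ be small. Move the mass of $[2\pi,2\pi+2\varepsilon]$ to the right by $2\pi$, and that of $[b-2\varepsilon,b]$ to the left by $2\pi$. The total mass moved is $O(\varepsilon)$. Convolve with a smooth density supported in $(-\varepsilon,\varepsilon)$. Finally, choose $a$ and $\delta$ as above with $a_3<2\pi+\varepsilon$, and mix in an admissible density with weight $\varepsilon$. Each step preserves uniformity modulo $2\pi$, so the result is admissible, and it tends to $\nu$ as $\varepsilon\to0$. A diagonal argument finishes the proof.
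\end{proof}

\subsection{Finite mixtures, large shapes and finitely many digits}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(1) Suppose a finite mixture with weights $p_j>0$ is Benford. Then $\sum_jp_je^{im\omega_j}\Gamma(1+imt_j)=0$ for all $m\ge1$, where $\omega_j=2\pi\log_B\alpha_j$. Divide by $\Gamma(1+imt_*)$, where $t_*=\min t_j$. The terms with $t_j>t_*$ tend to zero, so
\[
\sum_{j:\,t_j=t_*}p_je^{im\omega_j}\to0\qquad(m\to\infty).
\]
This is impossible, since by Dirichlet's approximation theorem all the $e^{im\omega_j}$ are simultaneously close to $1$ for infinitely many $m$.

(2) Here $t\le4$. A continuous argument of $\Gamma(1+it)$ is
\[
\vartheta(t)=-\gamma_{\rm E}\,t+\sum_{n\ge1}\Big(\frac tn-\arctan\frac tn\Big),
\]
where $\gamma_{\rm E}=0.577\ldots$ is Euler's constant. This function is convex for $t\ge0$, with $\vartheta(0)=0$, $\vartheta'(0)=-\gamma_{\rm E}$ and $\vartheta'(1)>-\gamma_{\rm E}+\frac12+\frac1{10}>0$. Hence $\vartheta>-0.58$. At $t=4$ the first five terms of the series total less than $4.32$, and the rest total at most $\frac{64}3\sum_{n\ge6}n^{-3}<0.36$. Hence $\vartheta(4)<2.4$. So on $[0,4]$ the argument stays in an interval shorter than $\pi$, and no average of the values $\Gamma(1+it)$ vanishes.

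(3) Let $\mathcal F$ be the finite-dimensional space of real functions of the first $k$ digits that have mean zero under Benford's law. We view them as step functions of the logarithm modulo $1$. There is an $M$ such that $\max_{1\le m\le M}|\widehat f(m)|\ge c\|f\|_\infty$ on $\mathcal F$, where $\widehat f(m)$ denotes the Fourier coefficient.

Suppose the assertion fails along a sequence $\tau\to\infty$. Separate the Benford probability vector from the compact convex hull of the Weibull vectors. This gives $f\in\mathcal F$, depending on $\tau$, with
\[
0<\E f(\log_BZ_{\alpha,\gamma})=\sum_{m\ne0}c_me_m(u)\qquad(0\le u\le2\pi),
\]
where $|c_m|=|\widehat f(m)\Gamma(1+im\tau)|$. The formula for $|\Gamma(1+ix)|$ shows that $|e_m(u)|\le1$ and $\sum_{|m|>M}|c_m|=o(\max_{|m|\le M}|c_m|)$. Divide by this maximum and pass to a subsequence. In the limit we obtain a nonzero trigonometric polynomial that has mean zero and is nonnegative on $[0,2\pi]$, a contradiction.
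\end{proof}

The arguments for Theorem \ref{thm:main} are asymptotic. We have not computed how small $\gamma_0$ must be for the construction to apply.

\appendix

\section{Proofs of the Four Estimates}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:ridge}]
Let $\kappa=\log L$, so that $|\kappa'|\le b$ on $\R$, and put $K=\sqrt\tau/\sigma$. Choose $s\in\R$ to maximize $\kappa(s)-K(s-\sigma)^2$. Then $L(s)\ge L(\sigma)$ and $\kappa'(s)=2K(s-\sigma)$, so $s=\sigma(1+O(\tau^{-1/2}))$. Maximality also gives
\[
\kappa(s+z)\le\kappa(s)+z\kappa'(s)+Kz^2\qquad(z\in\R).
\]
Let $\E_s$ denote expectation under $e^{-su}d\mu/L(s)$, and let $\bar u=\E_su=-\kappa'(s)$. The last inequality says that $\E_se^{z(u-\bar u)}\le e^{Kz^2}$ for all real $z$. Averaging over a centered normal $z$ of variance $2\beta$ gives
\begin{equation}\label{eq:subg}
\E_se^{\beta(u-\bar u)^2}\le(1-4K\beta)^{-1/2}\qquad(0<4K\beta<1).
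\end{equation}

The map $\lambda\mapsto s-q'(\bar u)\zeta(\lambda)$ is a contraction of the disc $|\lambda-s|\le s/2$. Its fixed point $\lambda^*=\lambda(\zeta^*)$ equals $s+O(\sigma/\tau)$. By \eqref{eq:re} we have $\Im\zeta^*\le-c|\zeta^*|/\Lambda$, so \eqref{eq:stirling} applies at $\zeta^*$. Expanding $q$ about $\bar u$, we obtain
\[
\Phi(\zeta^*)=L(s)\,e^{\zeta^*(\bar uq'(\bar u)-q(\bar u))}\,\E_se^{Y},\qquad |Y|\le\frac{C\sigma}\tau(u-\bar u)^2+\frac C\tau .
\]
The middle factor is $e^{O(\sigma/\tau)}$. By \eqref{eq:subg} with $\beta=C\sigma/\tau$, we have $|\E_se^Y-1|\le\E_se^{|Y|}-1=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:back}]
First let $m\le\Lambda^{3/2}$, so that $w_m^{-1}=\tau^{o(1)}$. On $(0,b]$ we have $e_m=e^{-\lambda_mu}+O(m/\tau)$. We also have $h_0=P+O(\tau^{-c})$. Indeed, for a small fixed $\varepsilon$, $P=O(\tau^{-c})$ when $u\le a_1+\varepsilon$, and $1-g=O(\tau^{-c})$ when $u\ge a_1+\varepsilon$. The Gaussian tails of $P$ let us extend the integral to $\R$, and so
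\[
\int_0^be_mh_0\,du=e^{\lambda_m^2/(4\Lambda)}\int e^{-\lambda_mu}\rho(u)\,du+O(\tau^{-c}).
\]
The first factor has modulus at most $e^{-m^2/(8\Lambda)}\le Cw_m$. The integral on the right is $O(m^{-2})$, and for fixed $m$ it tends to $\int e^{imu}\rho=0$. By dominated convergence, these $m$ contribute $o(1)$.

Now let $m>\Lambda^{3/2}$. Since $a_1>a$, we can fix $0<a'<a_1$ and $0<\beta<\pi/(2a_1)$ with $\frac\pi2a'+\beta a'^2>\pi a$. Deform the path of integration to the arc
\[
\frac1u=\frac1s-\frac{i\beta}\Lambda,\qquad 0<s\le b,
\]
and return to $b$ by decreasing $\beta$ to $0$ with $s=b$. On the arc,
\[
|g(u)|=\exp\big(-\tau^{a_1/s-1}\cos(a_1\beta)\big).
\]
Throughout the region swept out we have $|g|\le1$, and $|P|\le C$ because $\Im u=O(1/\Lambda)$. This justifies the deformation near $u=0$. Put $\xi=s\ell_m/\Lambda$. By \eqref{eq:em} and the bound $|\Im q(u)|\le C|\Im u|/\tau$, on the arc we have
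\[
|e_m(u)|\le C\exp\Big(-(1+o(1))\frac m{\ell_m}\Big(\frac\pi2\xi+\beta\xi^2\Big)\Big).
\]
If $\xi\ge a'$, this is at most $Cw_me^{-cm/\ell_m}$. The same bound holds on the return path, as $b>2a$. If $\xi<a'$, then $\tau^{a_1/s-1}=\tau^{-1}(m\tau)^{a_1/\xi}\ge m\tau^c$, so $|g|\le e^{-m}$. In all cases $|e_mh_0|\le Cw_me^{-cm/\ell_m}$. Since $\ell_m\le2m^{2/3}$, the sum over $m>\Lambda^{3/2}$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
Put
\[
D_n(\zeta)=(1+|\zeta+in|)^{-4}\,|W(\zeta)|\,\max_{\theta\in I}e^{-\theta x}.
\]
Integration by parts in $\widehat\chi$ gives $|H_n|\le CD_n$. It also gives $|H_ne^{\zeta q(u)}|\le CD_n$ for $0\le u\le b$, because the translate of the support of $\chi$ by $-q(u)$ still lies in $I$. By \eqref{eq:re},
\[
\log|We^{-\theta\zeta}|=-\theta\frac\Lambda\ell\Re\lambda+\frac y\ell\big(\pi a-\theta(\phi+\pi)\big)+O\Big(\frac r{\ell^2}\Big).
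\]
For $\theta\in I$ we have $\theta/2<a<3\theta/2$. So the middle term is at most $-cr/\ell$ when $\phi$ lies in a small fixed neighborhood of $\pm\pi/2$. For all other $\phi$ we have $\Lambda|\Re\lambda|/\ell\ge cr$, which dominates the last two terms. Hence throughout $\Omega$,
\begin{equation}\label{eq:D}
D_n(\zeta)\le\frac{e^{-cr/\ell}}{(1+|\zeta+in|)^4}\times
\begin{cases}\exp(-a_6\Lambda\Re\lambda/\ell)&\text{if }\Re\lambda\ge0,\\ \exp(-2a\Lambda\Re\lambda/\ell)&\text{if }\Re\lambda\le0.\end{cases}
\end{equation}
This proves absolute convergence and, by Cauchy's theorem, independence of $\sigma$.

Since $\lambda'(\zeta)=(\ell+O(1))/\Lambda$, we have $|d\lambda|\le C(\ell/\Lambda)|dy|$ on $\mathcal C_\sigma$, and $y$ is monotone there. Also $(\ell/\Lambda)e^{-cr/(2\ell)}\le C$. Therefore
\[
\int_{\mathcal C_\sigma}(1+|\zeta+in|)^{-4}e^{-cr/(2\ell)}\,|d\lambda|\le C
\]
uniformly in $\sigma$ and $n$. Taking $\sigma=1/\Lambda$ gives
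\begin{equation}\label{eq:L1}
\int_{\mathcal C_{1/\Lambda}}|H_ne^{\lambda u+\zeta q(u)}|\,|d\lambda|\le C\qquad(0\le u\le b_1).
\end{equation}
This settles the range $a_3\le u\le b_1$, where $h_0\ge c$.

For $0<u\le a_3$ take $\sigma=\tau^{a_4/u-1}$. At points of $\mathcal C_\sigma$ with $\ell\le a_5\Lambda/u$ we have $\sigma(u-a_6\Lambda/\ell)\le-c\sigma u$. At the other points, $r/\ell\ge u\tau^{a_5/u-1}/(a_5\Lambda)$, and the ratio of this to $\sigma u$ tends to infinity uniformly in $u$. Thus $|h_n(u)|\le Ce^{-c\sigma u}$. Finally, $ue^{\delta\Lambda/u}\ge c\Lambda^2$ and $\tau^{a_3/u-1}\ge1$, so
\[
\sigma u\ge c\Lambda^2\big(1+\tau^{a_1/u-1}\big).
\]
Since $h_0(u)\ge\exp(-b^2\Lambda-\tau^{a_1/u-1})$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bi}]
\emph{Step 1: reduction to exponentials.} Define $\zeta_m\in\Omega$ by $\lambda(\zeta_m)=\lambda_m$. For $m>0$ we have $\zeta_m=-im$. For $m<0$ we have $\lambda_m-\lambda(-im)=2\pi|m|/\Lambda$, so \eqref{eq:bilip} gives
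\begin{equation}\label{eq:zm}
\zeta_m=-im+\frac{2\pi|m|}{\ell_m+O(1)}\qquad(m<0).
\end{equation}
Fix $R=100e^b$ and write $e_m(u)=A_m(u)e^{-\lambda_mu-\zeta_mq(u)}$. By \eqref{eq:em} and \eqref{eq:zm}, $|A_m-1|\le C\eta_m$ on $|u|\le3R$, where
\[
\eta_m=\tau^{-1/2}\quad(m>0),\qquad \eta_m=\tau^{-1/2}\exp\big(\tau^{-1/2}|m|/\ell_m\big)\quad(m<0).
\]
For $\zeta\in\Omega$ put
\[
p=\lambda_m-\lambda,\qquad v=u+q(u)\frac{\zeta-\zeta_m}{\lambda-\lambda_m},
\]
so that $e_m(u)e^{\lambda u+\zeta q(u)}=A_m(u)e^{-pv}$. By \eqref{eq:bilip} the quotient in $v$ is holomorphic and bounded by $2$ on $\Omega$. Thus $v=u+O(1/\tau)$ on $|u|\le3R$, and $u$ is a holomorphic function of $(\zeta,v)$ for $|v|<2R$. Expand
\[
A_m(u)\frac{du}{dv}=\sum_{j\ge0}J_j(\zeta)v^j .
\]
The $J_j$ are holomorphic on $\Omega$, and Cauchy's estimate gives
\begin{equation}\label{eq:J}
|J_j-\mathbf 1_{j=0}|\le C\eta_mR^{-j}.
\end{equation}
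Let $v_1$ be the value of $v$ at $u=b_1$. Then
\[
M_{m,n}=\frac1{2\pi i}\int_{\mathcal C_{1/\Lambda}}H_n\int_0^{v_1}\sum_{j\ge0}J_jv^je^{-pv}\,dv\,d\lambda .
\]

On the image of $[0,b_1]$ we have $|v|\le b$ and $|e^{-pv}|\le e^{|m|}|e^{\lambda u+\zeta q(u)}|$. By \eqref{eq:L1} and \eqref{eq:J}, the terms with $j>|m|$ contribute at most $C\eta_m(eb/R)^{|m|}\le C\eta_me^{-2|m|}$. After dividing by $w_m$ and summing over $m$, this is $o(1)$. For $j\le|m|$ we use
\begin{equation}\label{eq:split}
\int_0^{v_1}v^je^{-pv}dv=\frac{j!}{p^{j+1}}-e^{-pv_1}\sum_{k=0}^j\frac{j!}{(j-k)!}\frac{v_1^{j-k}}{p^{k+1}}
\end{equation}
and treat the two parts separately.

\emph{Step 2: the first part of \eqref{eq:split}.} By \eqref{eq:D} we may close the contour to the right, where the only pole is $\lambda_m$. The term $j=0$ gives $J_0(\zeta_m)H_n(\zeta_m)$.

For $1\le j\le|m|$ we compute the residue on the circle $|\zeta-\zeta_m|=j/4$, whose disc lies in $\Omega$. On this circle $|p|\ge j/8$ and $|d\lambda/p|\le C|d\zeta|/j$. Also $\log D_n$ has Lipschitz constant at most $b+5$ on the disc. So the residue is at most
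\[
C\eta_m\,j!\Big(\frac 8{jR}\Big)^je^{(b+5)j/4}D_n(\zeta_m)\le C\eta_m2^{-j}D_n(\zeta_m).
\]
The first part therefore contributes $H_n(\zeta_m)+O(\eta_mD_n(\zeta_m))$ to $M_{m,n}$.

For $m>0$ this equals
\[
W(-in)\mathbf 1_{m=n}+O\big(\tau^{-1/2}w_m(1+|m-n|)^{-4}\big),
\]
and the weighted sum of the errors is $o(1)$ uniformly in $n$. For $m<0$, \eqref{eq:zm} gives
\[
\frac{D_n(\zeta_m)}{w_m}\le\frac C{(n+|m|)^4}\exp\Big(\big(2\pi a-2\pi a_7+o(1)\big)\frac{|m|}{\ell_m}\Big)\le\frac{Ce^{-c|m|/\ell_m}}{(n+|m|)^4}.
\]
Hence the contribution, divided by $w_m$, is $O((n+|m|)^{-4})$, which is summable over all pairs $m<0<n$. For each fixed pair it tends to zero, because $\zeta_m\to i|m|$ and $\widehat\chi(i(|m|+n))=0$. By dominated convergence the sum over all these pairs is $o(1)$.

\emph{Step 3: the second part of \eqref{eq:split}.} Its contribution is
\begin{equation}\label{eq:bdry}
-\frac{e^{-\lambda_mb_1-\zeta_mq(b_1)}}{2\pi i}\int_{\mathcal C_{1/\Lambda}}H_ne^{\lambda b_1+\zeta q(b_1)}S\,d\lambda,
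\end{equation}
where
\[
S=\sum_{j\le|m|}J_j\sum_{k=0}^j\frac{j!}{(j-k)!}\frac{v_1^{j-k}}{p^{k+1}} .
\]
Since $b_1>2a$, the factor in front of the integral is $O(w_me^{-c|m|/\Lambda})$.

Move the contour to the wedge $\mathcal V=\{x+|y|=1/2\}\subset\Omega$ in the $\zeta$-plane. The pole $\zeta_m$ lies to the right of both contours. By \eqref{eq:D}, $D_n|e^{\lambda b_1}|\le Ce^{-cr/\ell}$ when $\Re\lambda\le1/\Lambda$, so nothing is contributed at infinity. On $\mathcal V$ we have $|\zeta-\zeta_m|\ge|m|/4$, and hence $|p|\ge|m|/8$. The inner sum in $S$ is then at most $(b+8)^j/|p|$ in modulus, and \eqref{eq:J} gives $S=(1+O(\eta_m))/p$.

For $\theta\in I$ and $\zeta\in\mathcal V$ we have $r\ge1/3$ and
\[
\log W-\theta\zeta+\lambda b_1+\zeta q(b_1)=(b_1-\theta)\zeta+O(r^2/\Lambda).
\]
The real part of the left side is $x(b_1\ell/\Lambda-\theta)+O(r/\Lambda)\le C-cr$, and the real part of $(b_1-\theta)\zeta$ obeys the same bound. Moreover $|\lambda_m-\zeta|\ge|m|/4$ on $\mathcal V$, and
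\[
\frac{\lambda'(\zeta)}{p}=\frac1{\lambda_m-\zeta}+O\Big(\frac{r^2}{\Lambda|m|}\Big).
\]
Insert the definition of $\widehat\chi$, and use $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$. Uniformly in $n$, the integral in \eqref{eq:bdry} then equals
\[
\int_{\mathcal V}\frac{\widehat\chi(\zeta+in)e^{b_1\zeta}}{\lambda_m-\zeta}\,d\zeta+O\Big(\frac{\Lambda^{-1}+\eta_m}{|m|}\Big).
\]
This last integral is zero, since its integrand is holomorphic and decays exponentially to the left of $\mathcal V$. After dividing by $w_m$ and summing, the terms \eqref{eq:bdry} contribute at most
\[
C\sum_{m\ne0}\frac{\Lambda^{-1}+\eta_m}{|m|}e^{-c|m|/\Lambda}=O\Big(\frac{\log\Lambda}\Lambda\Big)=o(1).\qedhere
\]
\end{proof}

\end{document}
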